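# A Short Proof of Coordinate Ascent for Asynchronous Message Passing with Erasures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Ruozzi's theorem that reweighted min-sum message passing, on a network whose nodes have been split into copies, is coordinate ascent on a lower bound for any sequence of erasures. As in the original proof, the edge weights are positive and sum to at most one at each copy, the messages are real-valued, and each delivery triggers an asynchronous update. One substitution writes the bound as an average of minima of a single function under zero-mean perturbations, and the theorem can be read off from this formula. The original description of the algorithm also admits a reading in which transmitted messages are fixed at the start of each round. We show that the theorem fails under that reading. The bound is then guaranteed not to decrease between rounds exactly when every edge between copies of different nodes has weight at least 1/2.**

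## I. INTRODUCTION

The min-sum algorithm tries to minimize a sum of local functions by exchanging messages along the edges of a graph, and it need not converge when the graph has cycles. Several related algorithms are designed so that a lower bound on the minimum never decreases: the sequential form [3] of tree-reweighted max-product [2], max-sum diffusion [4], MPLP [5], and norm-product [6]. Their guarantees depend on the update schedule, which an unreliable network may disrupt.

Ruozzi [1] proposed splitting each node into copies so that each copy depends on only one link of the network. His main result [1, Theorem IV.1] states that the resulting algorithm is a coordinate ascent scheme no matter which messages are lost. The proof rests on the optimality of a single node update, which is established in four steps:

1. The update is shown to make the adjacent beliefs min-consistent.
2. The affected terms of the lower bound are bounded from above.
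3. This upper bound is expanded to show that it does not involve the updated messages.
4. A common minimizer of the beliefs shows that the upper bound is attained.

Meltzer, Globerson, and Weiss [7, Lemma 4] use the same pattern for updates on trees. Kolmogorov [8, Proposition 1] establishes the optimality of the node update in the form of a collection step followed by a propagation step.

In this work, we measure the messages entering a node from their *updated* values. In these coordinates the lower bound has a closed form that is visibly largest at zero. The one inequality that we use, that an average of minima is at most the minimum of the average, is the inequality of step 2. The simplification is that one substitution replaces the other three steps. No consistency lemma is needed, the potentials are never expanded, and no minimizer has to exist.

The algorithm is described in two ways in [1, Section IV]. Transmitted messages are first said to be computed from the previous time step, and a delivery is then identified with an asynchronous update at the receiver. The proof in [1] uses the second description, and Section III proves that theorem in full. The descriptions can differ when both messages on an edge arrive in the same round. Section IV shows that the theorem is false for the first description and determines the weights for which the bound remains monotone.

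## II. PRELIMINARIES

Let $G$ be a finite simple graph, and let

$$f(x)=\sum_i\phi_i(x_i)+\sum_{ij}\psi_{ij}(x_i,x_j),$$

where the sums run over the nodes and edges of $G$. The potentials are real-valued, and each $x_i$ ranges over an arbitrary nonempty set.

### A. The Modified Network

Following [1], replace each non-isolated node $i$ by one copy for each of its $|\partial i|$ neighbors, and give each copy the potential $\phi_i/|\partial i|$. There are two kinds of edges.

- Each edge $ij$ of $G$ becomes an *external* edge, with potential $\psi_{ij}$, between the corresponding copies of $i$ and $j$. Every copy lies on exactly one external edge.
- The copies of a node are joined in a clique or a path by *internal* edges. These carry the hard equality constraint, which in additive form is $0$ on equal arguments and $+\infty$ otherwise.

From now on, $u,v,w$ denote nodes of the modified network, and $\phi_v$ and $\psi_{uv}$ denote its potentials. We fix edge weights satisfying the condition of [1]:

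$$c_{uv}=c_{vu}>0,\qquad c_{vv}:=1-\sum_{u\in\partial v}c_{uv}\ge 0. \tag{1}$$

For each $v$, the numbers $c_{uv}$ thus form a probability distribution on $N(v)=\partial v\cup\{v\}$.

### B. Messages and the Lower Bound

A message vector $m$ has a real-valued function $m_{uv}(x_v)$ for each directed edge. Its beliefs, updated messages, and lower bound are

$$
\begin{aligned}
b_v&=\phi_v+\sum_{u\in\partial v}c_{uv}m_{uv},\\
b_{uv}&=\psi_{uv}/c_{uv}+(b_u-m_{vu})+(b_v-m_{uv}),\\
T_{uv}(m)&=\inf_{x_u}\big[\psi_{uv}/c_{uv}+b_u-m_{vu}\big],\\
LB(m)&=\sum_v c_{vv}\inf b_v+\sum_{uv}c_{uv}\inf b_{uv}.
\end{aligned}
$$

The last sum counts each edge once, and terms of weight zero are omitted. No term equals $+\infty$, so $LB(m)\in[-\infty,\infty)$. Note that $b_u$ and $T_{uv}(m)$ depend only on the messages *into* $u$.

Collecting the coefficients of each $b_v$, which add up to one, gives the standard identity

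$$\sum_v c_{vv}b_v+\sum_{uv}c_{uv}b_{uv}=\sum_v\phi_v+\sum_{uv}\psi_{uv}. \tag{2}$$

The right side equals $f$ when all copies of each variable agree. Hence $LB(m)\le\inf f$.

As in [1], we consider runs in which the messages remain real-valued. This is automatic when the state spaces are finite.

## III. MESSAGE PASSING WITH ERASURES

A sequence of erasures is specified by arbitrary sets $D_1,D_2,\dots$ of directed external edges, where $D_t$ lists the messages delivered in round $t$. In Algorithm 1, each delivery triggers the asynchronous update at the receiving copy.

> **Algorithm 1** Modified message-passing algorithm
>
> 1. Start from any message vector $m^0$.
> 2. In round $t=1,2,\dots$, process the edges $(u,v)\in D_t$ in any order. For each, *update* $v$ using the current vector $m$:
> $$m_{wv}:=T_{wv}(m)\quad\text{for all } w\in\partial v.$$

**Theorem III.1** ([1, Theorem IV.1]). *Suppose that $c$ satisfies (1) and that the messages remain real-valued. For any sequence of erasures, Algorithm 1 is a coordinate ascent scheme: each update of a node $v$ maximizes $LB$ over the messages into $v$, with the other messages fixed. In particular, the values of $LB$ are nondecreasing and converge in $[-\infty,\inf f]$.*

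*Proof:* Let $m^*$ be the vector just after an update of $v$, and let $B$ be its belief at $v$. Let $m$ be any vector that differs from $m^*$ only in the messages into $v$. Write

$$m_{uv}=m^*_{uv}+\delta_u\quad(u\in\partial v),\qquad \delta_v=0,\qquad \bar\delta=\sum_{u\in N(v)}c_{uv}\delta_u .$$

Since $T_{uv}$ ignores the messages into $v$, we have $T_{uv}(m)=m^*_{uv}$. By definition, the beliefs of $m$ therefore satisfy

$$b_v=B+\bar\delta,\qquad \inf_{x_u}b_{uv}=T_{uv}(m)+b_v-m_{uv}=B+\bar\delta-\delta_u .$$

No other belief depends on $\delta$. If $K$ denotes the contribution of the other beliefs to the bound, then

$$LB(m)=K+\sum_{u\in N(v)}c_{uv}\inf\big(B+\bar\delta-\delta_u\big)\ \le\ K+\inf B=LB(m^*).$$

The inequality holds because the functions in parentheses average to $B$, and the last equality is the first one at $\delta=0$. Taking $m$ to be the vector before the update shows that $LB$ does not decrease. ∎

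The assumption on the messages holds whenever $LB(m^0)>-\infty$, and the limit is then finite. Indeed, while $LB$ is finite, every $b_{uv}$ is bounded below. The next messages $T_{uv}(m)=\inf_{x_u}b_{uv}-b_v+m_{uv}$ are then real-valued, and the theorem keeps $LB$ finite.

The proof does not use the shape of the network. It therefore also proves the other two coordinate ascent theorems of [1], Theorems III.2 and VI.3, which concern node updates on the original graph and on its bipartite 2-cover. As in [1], convergence refers to the value of the bound, and the limit need not be its maximum.

## IV. CONVERGENCE WITH BUFFERED MESSAGES

We now consider the other description in [1], in which messages are computed before the deliveries of the round take place. Nothing in this section is needed for Theorem III.1.

> **Algorithm 2** Buffered message-passing algorithm
>
> 1. Start from any message vector $m^0$.
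> 2. In round $t=1,2,\dots$, let $m^{t-1}$ be the vector at the start of the round, and process the edges $(u,v)\in D_t$ in any order. For each, set
> $$m_{uv}:=T_{uv}(m^{t-1}),\qquad m_{wv}:=T_{wv}(m)\quad\text{for all } w\in\partial v\setminus\{u\}.$$

If $uv$ is external, the messages into $u$ can change during round $t$ only if $(v,u)\in D_t$. The two algorithms therefore coincide in every round in which no edge delivers in both directions. For unrestricted erasures, the guarantee depends on the weights.

The proof below borrows two standard devices: keeping reparameterized costs nonnegative (see, e.g., [9]), and letting each endpoint of an edge take half of its min-marginal, as in MPLP [5].

**Theorem IV.1.** *Fix a modified network and weights satisfying (1).*

*(a) If $c_{uv}\ge 1/2$ on every external edge, then every run of Algorithm 2 with real-valued messages satisfies $LB(m^t)\ge LB(m^{t-1})$ for all $t$.*

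*(b) If $c_{uv}<1/2$ on some external edge, then there are potentials on binary variables and a set $D_1$ for which Algorithm 2, started from zero messages, has $LB(m^1)<LB(m^0)$.*

*Proof:* (a) Fix a round. We may assume that $LB$ is finite at its start. Adding constants to the potentials changes all later messages and beliefs only by constants. By (2), it shifts $LB$ by the same amount at all times. Adjusting first the node potentials and then the edge potentials, we may thus assume that every belief of positive weight starts the round with infimum zero. It suffices to show that these beliefs end the round nonnegative.

Let $b^\circ$ denote the beliefs at the start of the round. Consider the processing of $(u,v)\in D_t$, and mark the values just after it with primes. For $w\in\partial v$, put $\mu_w=m'_{wv}-m_{wv}+b_v$. The definitions give

$$b'_v=c_{vv}b_v+\sum_{w\in\partial v}c_{wv}\mu_w,\qquad b'_{wv}=b_{wv}-\mu_w+b'_v. \tag{3}$$

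For an internal neighbor $w$, we have $\mu_w=\inf_{x_w}b_{wv}$. For the external neighbor $u$, we have $\mu_u=\inf_{x_u}b^\circ_{uv}\ge0$, because the messages into $v$ have not yet changed in this round.

Suppose inductively that all internal edge beliefs and all node beliefs of positive weight are nonnegative. Then every $\mu_w$ is nonnegative, and (3) gives

$$b'_v\ge c_{uv}\mu_u\ge\mu_u/2\ge0.$$

On an internal edge, $b_{wv}\ge\mu_w$, so $b'_{wv}\ge0$. This completes the induction. On the external edge, (3) gives, pointwise,

$$b'_{uv}\ge b_{uv}-\mu_u/2\ge b_{uv}-b^\circ_{uv}/2 .$$

This belief starts at $b^\circ_{uv}\ge0$ and changes at most twice in the round, once for each endpoint. It therefore also ends nonnegative.

(b) Write $c=c_{uv}$, and let all variables take values in $\{0,1\}$. Set $\psi_{uv}=\max(x_u,x_v)$, and set all node potentials and all other external potentials to zero. With $m^0=0$, we have $LB(m^0)=0$.

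Let $D_1=\{(u,v),(v,u)\}$. After the round, $m_{uv}=x_v/c$ and $m_{vu}=x_u/c$, while all other messages are still zero. Thus $b_u=x_u$, $b_v=x_v$, and every belief other than $b_{uv}$ has minimum zero. Finally,

$$c\,b_{uv}=\max(x_u,x_v)-(1-c)(x_u+x_v)$$

takes the values $0,\ c,\ c,\ 2c-1$. Hence $LB(m^1)=2c-1<0$. ∎

With the weight $1/3$ suggested in [1], Algorithm 2 can lower the bound from $0$ to $-1/3$ even when $G$ is a single edge. When the copies are joined in paths, weights of $1/2$ on external edges and $1/4$ on internal edges satisfy both (1) and the hypothesis of part (a). This choice makes the bound monotone under either description, and it requires no global knowledge of the network.

## REFERENCES

[1] N. Ruozzi, "Convergent message-passing algorithms in the presence of erasures," in *Proc. 50th Annual Allerton Conference on Communication, Control, and Computing*, 2012, pp. 1566–1571.

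[2] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "MAP estimation via agreement on trees: Message-passing and linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, pp. 3697–3717, 2005.

[3] V. Kolmogorov, "Convergent tree-reweighted message passing for energy minimization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 28, no. 10, pp. 1568–1583, 2006.

[4] T. Werner, "A linear programming approach to max-sum problem: A review," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 29, no. 7, pp. 1165–1179, 2007.

[5] A. Globerson and T. Jaakkola, "Fixing max-product: Convergent message passing algorithms for MAP LP-relaxations," in *Proc. NIPS*, 2007.

[6] T. Hazan and A. Shashua, "Norm-product belief propagation: Primal-dual message-passing for approximate inference," *IEEE Trans. Inf. Theory*, vol. 56, no. 12, 2010. arXiv:0903.3127.

[7] T. Meltzer, A. Globerson, and Y. Weiss, "Convergent message passing algorithms – a unifying view," in *Proc. UAI*, 2009. arXiv:1205.2625.

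[8] V. Kolmogorov, "A new look at reweighted message passing," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 5, 2015. arXiv:1309.5655.

[9] S. Tourani, A. Shekhovtsov, C. Rother, and B. Savchynskyy, "Taxonomy of dual block-coordinate ascent methods for discrete energy minimization," in *Proc. AISTATS*, 2020. arXiv:2004.07715.
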